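# LEARNING RATES FOR FORECASTING A DYNAMICAL SYSTEM UNDER UNKNOWN NOISE AND THE FOURIER DECAY OF ITS INVARIANT MEASURE

Claude

*Autonomous unpublished manuscript*

Steinwart and Anghel proved that Gaussian support vector machines (SVMs) consistently forecast a Lipschitz dynamical system with decaying correlations from observations with unknown bounded noise. For the least squares loss, i.i.d. noise of bounded amplitude and a nonatomic invariant measure $\mu$, we determine when consistency can be improved to a learning rate. A rate valid for every continuous noise density exists if and only if the Fourier transform of $\mu$ vanishes at infinity. A rate uniform over all noise laws exists if and only if $\mu$ is absolutely continuous. In the positive cases the SVM has a rate, and in the negative cases no method has one, even if it knows the system. For a family of Cantor maps with slope $\theta>2$, the first criterion fails exactly when $\theta$ is a Pisot number.

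Our main tool is a minimax lower bound in terms of Fourier coefficients. It is attained up to a constant over local Sobolev classes of positive smoothness, provided that the system is known and uniformly expanding or hyperbolic and the noise is small. An example shows that the last restriction cannot be dropped.

---

Suppose that a Lipschitz map $F$ of a compact set $M\subset\mathbb R^d$ preserves a probability measure $\mu$, and that one trajectory is recorded with errors,

$$\tilde x_i=F^i(x_0)+\varepsilon_i,\qquad i=0,\dots,n. \tag{1}$$

Here $x_0$ has law $\mu$. The $\varepsilon_i$ are i.i.d., independent of $x_0$, and have an unknown law $\nu$ on $[-B,B]^d$, which need not be centered. From $T=(\tilde x_0,\dots,\tilde x_n)$ one constructs a function $f_T$ that predicts the next observation from the present one. Its quality is measured by the excess risk

$$\mathcal E_\nu(f):=\mathbb E|\tilde x_1-f(\tilde x_0)|^2-\inf_{h}\mathbb E|\tilde x_1-h(\tilde x_0)|^2,$$

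where the infimum is over all measurable $h$.

Steinwart and Anghel [16] showed that suitably tuned Gaussian SVMs achieve $\mathcal E_\nu(f_T)\to0$ whenever the correlations of Lipschitz observables decay. Their discussion raises the question of rates, and suggests obtaining them from smoothness of $F$ and regularity of the noise. Hang and Steinwart [7] later proved an oracle inequality for forecasting rapidly mixing systems, which gives a rate once the approximation error is controlled. However, the best forecaster is a quotient of two convolutions involving the unknown law $\nu$. It is therefore not clear whether such control, or any rate at all, is available while the noise remains unknown.

We show that the answer depends only on $\mu$. Some method has a rate for all continuous noise densities exactly when $\mu$ is a *Rajchman measure*, that is, when $\hat\mu$ vanishes at infinity. Smoothness of $F$ and exponential mixing do not decide the matter. For instance, the angle doubling map of a round circle in the plane can be learned at a polynomial rate. After a smooth change of coordinates that flattens an arc of the circle, there is no rate. We also bound the minimax risk from below for noise densities of any Sobolev smoothness, and give conditions under which this bound is exact.

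Arbitrarily slow convergence is classical in distribution-free regression [6, Chapter 3], and Nobel [12] excluded universal consistency for ergodic data. Those arguments choose the regression function or the dependence structure adversarially. Here the system is fixed and known, and only the law of the i.i.d. errors varies. Other related work concerns recovery of the states [10, 11], estimation of the signal distribution under unknown noise [4], or prediction from the state itself [8]. To our knowledge, neither lower bounds on the rate in problem (1) nor a connection with Fourier decay have been obtained before.

Section 1 fixes notation. Section 2 characterizes the existence of rates, Section 3 treats optimal rates, and Section 4 lists open questions. The proofs are in Sections 5–7.

## 1. Forecasters, support vector machines and Fourier coefficients

Write $Q_r:=[-r,r]^d$. We choose the unit of length so that $M+Q_B\subset Q_{1/4}$, and all examples are understood after such a rescaling. Constants $c,C>0$ may change from line to line. They may depend on the system and on the class of noise laws, but not on $n$ or on the individual law.

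**Assumption D.** The map $F:M\to M$ is Lipschitz continuous, and $\mu$ is an $F$-invariant Borel probability measure without atoms whose support is $M$.

Whether $F$ has other invariant measures will play no role. As in [16], the system has a *decay of correlations of order* $(\gamma_i)$ if $\gamma_i\to0$ and

$$\Big|\int\varphi\cdot(\psi\circ F^i)\,d\mu-\int\varphi\,d\mu\int\psi\,d\mu\Big|\le C\|\varphi\|_{\rm Lip}\|\psi\|_{\rm Lip}\,\gamma_i \tag{2}$$

for all Lipschitz $\varphi,\psi$. Here $\|\cdot\|_{\rm Lip}$ is the maximum of the supremum norm and the Lipschitz constant. By [16, Corollary 5.3], it is equivalent to allow an arbitrary constant depending on $\varphi$ and $\psi$. We put $\Gamma_n:=n^{-1}(1+\sum_{i<n}\gamma_i)$.

Let $\bar\nu$ be the mean of $\nu$, and let $f_\nu(y):=\mathbb E(F(x_0)\mid\tilde x_0=y)$. The best forecaster is $f_\nu+\bar\nu$, and

$$\mathcal E_\nu(f)=\int|f-f_\nu-\bar\nu|^2\,d(\mu*\nu).$$

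If $\mu*\nu$ has a density $b_\nu$, then $(F\mu)*\nu$ has a density $a_\nu$, and $f_\nu=a_\nu/b_\nu$. We identify laws with their densities. More generally, for a function $u$ we write

$$a_u(y):=\int F(x)u(y-x)\,d\mu(x),\qquad b_u(y):=\int u(y-x)\,d\mu(x),$$

and $f_u:=a_u/b_u$ if $u\ge0$, with $0/0:=0$.

A *learning method* is a sequence of measurable maps $(T,y)\mapsto f_T(y)$. It may depend on $M$, $F$ and $\mu$. In lower bounds we assume that it takes values in $Q_{1/4}$, since projecting onto this cube cannot increase the excess risk.

Let $H_\sigma$ be the reproducing kernel Hilbert space of the kernel $\exp(-\sigma^2|x-x'|^2)$. The least squares SVM $f_{T,\lambda,\sigma}$ of [16] is the minimizer of

$$\lambda\|f\|^2+\frac1n\sum_{i<n}|\tilde x_{i+1}-f(\tilde x_i)|^2,\qquad f\in H_\sigma^d.$$

**Assumption S.** The sequences $(\lambda_n)\subset(0,1]$ and $(\sigma_n)\subset[1,\infty)$ satisfy $\sigma_n\to\infty$, $\lambda_n\sigma_n^d\to0$ and $\sigma_n^2\Gamma_n/\lambda_n^2\to0$.

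Such sequences exist because $\Gamma_n\to0$.

Finally, let $e_\xi(x):=e^{2\pi i\xi\cdot x}$, $\hat\mu(\xi):=\int e_{-\xi}\,d\mu$ and

$$\Psi(\xi):=|\hat\mu(\xi)|^2+|\widehat{F\mu}(\xi)|^2.$$

We say that $\mu$ has *power decay* if $|\hat\mu(\xi)|=O(|\xi|^{-\kappa})$ for some $\kappa>0$. Functions on $Q_{1/2}$ are also regarded as functions on the torus $\mathbb R^d/\mathbb Z^d$, with Sobolev norms $\|u\|_{H^s}^2:=\sum_{k\in\mathbb Z^d}(1+|k|)^{2s}|\hat u(k)|^2$. For square integrable $u$ supported in $Q_B$, Parseval's identity gives

$$\|a_u\|_2^2+\|b_u\|_2^2=\sum_{k\in\mathbb Z^d}\Psi(k)|\hat u(k)|^2. \tag{3}$$

## 2. Existence of learning rates

Throughout, noise laws are supported in $Q_B$, where $B>0$ is fixed but arbitrary.

**Theorem 2.1.** *Let the system satisfy Assumption D and have a decay of correlations of order $(\gamma_i)$, and let Assumption S hold. Then the following are equivalent.*

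(i) *$\mu$ is a Rajchman measure.*

(ii) *There is a sequence $r_n\to0$ such that $\mathbb E\,\mathcal E_p(f_{T,\lambda_n,\sigma_n})\le\|p\|_2\,r_n$ for all $n$ and all square integrable noise densities $p$.*

(iii) *There are a learning method and a sequence $r_n\to0$ such that $\mathbb E\,\mathcal E_p(f_T)=O(r_n)$ for every continuous noise density $p$, with a constant that may depend on $p$.*

*If $\mu$ has power decay, $\sum\gamma_i<\infty$, $\lambda_n=n^{-\alpha}$ and $\sigma_n=n^\beta$ with $0<d\beta<\alpha<\frac12-\beta$, then (ii) holds with $r_n=Cn^{-\kappa}$ for some $\kappa>0$. Conversely, if (iii) holds with such a sequence, then $\sum_k|\hat\mu(k)|^r<\infty$ for some finite $r$.*

The parameters proposed in [16, Remark 3.6], namely $3\alpha\ge8d\beta>0$ and $11\alpha+4\beta<2$, lie in the above range. Thus, for summable correlations, that very SVM has a rate whenever any method has one.

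If the noise need not have a density, a uniform rate requires more of $\mu$.

**Theorem 2.2.** *Under the assumptions of Theorem 2.1, the following are equivalent, the suprema being over all laws on $Q_B$.*

(i) *$\mu$ is absolutely continuous with respect to Lebesgue measure on $\mathbb R^d$.*

(ii) *$\sup_\nu\mathbb E\,\mathcal E_\nu(f_{T,\lambda_n,\sigma_n})\to0$.*

(iii) *$\sup_\nu\mathbb E\,\mathcal E_\nu(f_T)\to0$ for some learning method.*

**Example 2.3** (*Cantor maps*). For $\theta>2$, let $\mu$ be the law of $\sum_{j\ge1}\pm\theta^{-j}$ with independent fair signs. On its support let $F(x):=\theta x-\operatorname{sign}x$. This map shifts the signs, and (2) holds with $\gamma_i=\theta^{-i}$.

By theorems of Erdős [3] and Salem [14], $\mu$ is a Rajchman measure if and only if $\theta$ is not a *Pisot number*, that is, an algebraic integer whose other conjugates lie in the open unit disc. By results of Erdős and Kahane, $\mu$ has power decay for all $\theta$ outside a set of Hausdorff dimension zero; see [13, 15].

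Hence the SVM has a rate for $\theta=5/2$, and a polynomial rate for almost every $\theta$. For $\theta=3$ or $\theta=1+\sqrt2$, given any method and any positive sequence $r_n\to0$, there is a single continuous noise density with

$$\limsup_{n\to\infty}\ \mathbb E\,\mathcal E_p(f_T)/r_n=\infty.$$

## 3. Optimal learning rates

We now work near a fixed noise density. Let $q$ be a $C^\infty$ probability density that is supported in $Q_B$ and positive on $Q_{B/2}$. For $s\ge0$ and $\eta\in(0,\frac12]$ define

$$\mathcal N_s(q,\eta):=\Big\{\frac{q+u}{\int(q+u)}:\ \operatorname{supp}u\subset Q_{B/2},\ |u|\le\eta q,\ \|u\|_{H^s}\le\eta\Big\}.$$

Its members lie between $q/3$ and $3q$. Let $\mathcal M_{n,s}$ be the infimum, over all learning methods, of $\sup_{p\in\mathcal N_s(q,\eta)}\mathbb E\,\mathcal E_p(f_T)$.

Call $\Lambda\subset\mathbb Z^d\setminus\{0\}$ *$n$-admissible* if $\sum_{k\in\Lambda}|k|^{2s}\le n$, and put

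$$\rho_{n,s}:=\frac1n\sup\Big\{\sum_{k\in\Lambda}\Psi(k):\ \Lambda\text{ is $n$-admissible}\Big\}.$$

For $s=0$ this is the average of the $n$ largest values of $\Psi$ at nonzero lattice points. The expression is modeled on the risk of the hardest hyperrectangle in a Gaussian sequence model [1].

**Theorem 3.1.** *Let Assumption D hold. For all $q,\eta,s$ there is a $c>0$ such that every learning method satisfies*

$$\sup_{p\in\mathcal N_s(q,\eta)\cap C^\infty}\mathbb E\,\mathcal E_p(f_T)\ge c\,\rho_{n,s},\qquad n\ge1.$$

*This remains true if the method is also told $x_0$.*

No mixing is assumed here. For the converse we need to separate the noise from the trajectory.

**Assumption E.** There are $\Delta>0$ and $\vartheta\in(0,1)$ such that, for all $n$ and $x,x'\in M$, the inequalities $\|F^ix-F^ix'\|_\infty\le\Delta$, $0\le i\le n$, imply $|F^ix-F^ix'|\le C\vartheta^{\min\{i,n-i\}}$, $0\le i\le n$.

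Uniformly expanding maps and hyperbolic sets have this property [9, Section 6.4].

**Theorem 3.2.** *Let Assumptions D and E hold, and let $2B\le\Delta$. Suppose that $s>0$ or that $\mu$ has power decay. Then $\mathcal M_{n,s}\asymp\rho_{n,s}$.*

The computations for the next two examples are in Section 7.2.

**Example 3.3** (*Regular measures*). Suppose that $0<D<d$ and that balls of radius $r\le1$ centered in $M$ have $\mu$-measure of order $r^D$. Then

$$c\,n^{-(2s+D)/(2s+d)}\le\rho_{n,s}\le C\,n^{-2s/(2s+d-D)}. \tag{4}$$

**Example 3.4** (*Expanding circle maps*). Let $M\subset\mathbb R^2$ be the circle of radius $R$ about the origin, let $\mu$ be normalized arc length, and let $F$ multiply angles by an integer $m\ge2$. For sufficiently small $B$,

$$\mathcal M_{n,s}\asymp n^{-(2s+1)/(2s+2)},\qquad s\ge0.$$

Now transport this system by a $C^\infty$ embedding onto a curve that contains a horizontal segment. Then $\mu$ is not a Rajchman measure, and for sufficiently small $B$,

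$$\mathcal M_{n,s}\asymp n^{-2s/(2s+1)},\qquad s>0.$$

So both ends of (4) occur within one smooth conjugacy class.

The optimal exponent also depends on the size of the noise.

**Theorem 3.5.** *Consider the round circle of Example 3.4 with $R<B/2$, and fix $q,\eta$ and $s\ge0$. For every $\zeta>0$ and all sufficiently large $m$ there are $c,C>0$ such that*

$$c\,n^{-(2s+1)/(2s+3)-\zeta}\le\mathcal M_{n,s}\le C\Big(\frac{\ln n}{n}\Big)^{(2s+1)/(2s+3)},\qquad n\ge2.$$

**Remark 3.6.** On the round circle, $a_p$ and $b_p$ have Sobolev smoothness $t=s+\frac12$. The exponent in Theorem 3.5 is the usual regression exponent $2t/(2t+d)$, which Gaussian SVMs essentially attain in regression problems [2, 7]. Thus this exponent cannot be improved simultaneously for all the circle maps above. For each of them it can be improved once the noise is small enough.

## 4. Discussion

We mention three questions that our results leave open.

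*Unknown systems.* The SVM in Section 2 uses no information about the system beyond a bound on its correlations. The methods behind the upper bounds of Section 3 use $F$, $\mu$ and $q$. We do not know for which families of systems the rate $\rho_{n,s}$ can be attained without this knowledge.

*Large noise.* Theorem 3.5 identifies the exponent only in the limit of large degree. Its value for a fixed map, as a function of the noise level, is unknown.

*Polynomial rates.* Theorem 2.1 leaves a gap between power decay of $\hat\mu$ and summability of a power of $|\hat\mu|$.

## 5. Proof of Theorem 3.1

We write $\rho_n:=\rho_{n,s}$, $\mathcal N:=\mathcal N_s(q,\eta)$, $K:=M+Q_{B/4}$ and $K':=M+Q_{B/2}$. The continuous function $b_q$ is positive on $K'$, since $M$ is the support of $\mu$. Hence

$$c\le b_p\le C\quad\text{on }K',\qquad p\in\mathcal N. \tag{5}$$

Since $M$ lies in the interior of $Q_{1/4}$, the real part of $\hat\mu(1,0,\dots,0)$ is positive. Therefore $\rho_n\ge c/n$.

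### 5.1. Selecting frequencies

**Lemma 5.1.** *For a sufficiently large constant $C_0$, the set $\Lambda_n:=\{k\ne0:\Psi(k)>C_0\rho_n|k|^{2s}\}$ is $n$-admissible. With $\Lambda_n^0:=\Lambda_n\cup\{0\}$, every $W:\mathbb Z^d\to[0,\infty)$ satisfies*

$$\sum_k\Psi(k)W(k)\le C\rho_n\Big(n\max_{k\in\Lambda_n^0}W(k)+\sum_{k\notin\Lambda_n^0}|k|^{2s}W(k)\Big).$$

**Proof.** As $\Psi$ is bounded and $\rho_n\ge c/n$, we can choose $C_0\ge2$ so that $|k|^{2s}\le n/2$ on $\Lambda_n$. If $\Lambda_n$ were not admissible, it would have a subset on which $\sum|k|^{2s}\in[n/2,n]$. On this subset $\sum\Psi(k)>n\rho_n$, contrary to the definition of $\rho_n$.

Consequently $\sum_{\Lambda_n^0}\Psi\le Cn\rho_n$. Off $\Lambda_n^0$ we use $\Psi(k)\le C_0\rho_n|k|^{2s}$. □

### 5.2. Linearizing the best forecaster

A perturbation of the noise might cancel in the quotient $a_p/b_p$. The next lemma shows that this cannot happen at all base points simultaneously. Fix a nonzero $C^\infty$ function $\chi$ supported in $Q_{B/4}$ with $0\le\chi\le1$.

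**Lemma 5.2.** *There are $C^\infty$ functions $u_0,\dots,u_J$ supported in $Q_{B/2}$, with $|u_j|\le\eta q/2$ and $\|u_j\|_{H^s}\le\eta/2$, such that for $q_j:=q+u_j$ the operators*

$$A_jv:=a_{\chi v}-f_{q_j}b_{\chi v}\in L_2(K)$$

*satisfy, for all $v\in L_2$ and $l\in\mathbb Z^d$,*

$$\|A_jv\|_2^2\le C\sum_k\Psi(k)|\widehat{\chi v}(k)|^2,\qquad\sum_j\|A_je_l\|_2^2\ge c\,\Psi(l). \tag{6}$$

**Proof.** Let $y\in K$. The interior of the cube $y-Q_{B/2}$ has positive $\mu$-measure. Every level set of $F$ is $\mu$-null, because $\mu$ is invariant and has no atoms. So the vector measure $(F-f_q(y))\mu$ does not vanish on this open cube. Hence there is a smooth $u$ supported in $Q_{B/2}$ with

$$a_u(y)-f_q(y)b_u(y)\ne0.$$

After scaling, $u$ obeys the required bounds, and $f_{q+u}\ne f_q$ near $y$. By compactness, $u_0:=0$ and finitely many such functions give $\max_j|f_{q_j}-f_{q_0}|\ge c$ on $K$.

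For $a\in\mathbb C^d$ and $b\in\mathbb C$ we have

$$(f_{q_j}-f_{q_0})b=(a-f_{q_0}b)-(a-f_{q_j}b),\qquad a=(a-f_{q_0}b)+f_{q_0}b.$$

Thus $\sum_j|a-f_{q_j}(y)b|^2\asymp|a|^2+|b|^2$, uniformly in $y\in K$. The functions $a_{\chi v}$ and $b_{\chi v}$ vanish off $K$, so (3) yields

$$\sum_j\|A_jv\|_2^2\asymp\sum_k\Psi(k)|\widehat{\chi v}(k)|^2.$$

This gives the first inequality. For the second, take $v=e_l$ and keep the term $k=l$, which equals $\Psi(l)(\int\chi)^2$. □

### 5.3. A random noise density

Let $\ell\ge1$ be an integer, and let $\Lambda$ be an $\ell$-admissible set with

$$\sum_{k\in\Lambda}\Psi(k)\ge c_0\,\ell\rho_\ell. \tag{7}$$

Constants below may depend on $c_0$, but not on $\ell$ or $\Lambda$. By (6) we can fix $j$ so that $A:=A_j$ satisfies $\sum_{k\in\Lambda}\|Ae_k\|_2^2\ge c\ell\rho_\ell$.

Let $(\varphi_i)$ list the functions $\cos(2\pi k\cdot x)$ and $\sin(2\pi k\cdot x)$, $k\in\Lambda$. For $g\in\mathbb R^{2|\Lambda|}$ put $Z_g:=\ell^{-1/2}\sum_ig_i\varphi_i$. Writing $Z_g$ as the real part of a combination of the orthonormal functions $e_k$, we see that

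$$\|Z_g\|_2\le|g|/\sqrt\ell. \tag{8}$$

The set $\Lambda$ may be lacunary, and then $Z_g$ is typically far too large in supremum norm to perturb a density. We therefore pass to its sine and define

$$V_g:=\sin Z_g,\qquad p_g:=\frac{q_j+\delta\chi V_g}{\int(q_j+\delta\chi V_g)},\qquad\psi(g):=AV_g.$$

Here $0<\delta\le\delta_0:=\min\{1,\frac\eta2\min_{Q_{B/4}}q\}$. The density $p_g$ is smooth and lies between $q/3$ and $3q$. It belongs to $\mathcal N$ whenever $\delta\|\chi V_g\|_{H^s}\le\eta/2$.

From now on $g$ is a standard Gaussian vector. Put $z_i:=\mathbb E\,\partial_i\psi(g)$, and let $G$ be the Gram matrix of the $z_i$ in $L_2(K)$.

**Lemma 5.3.** *With $\tau:=|\Lambda|/\ell\le1$ we have $z_i=e^{-\tau/2}\ell^{-1/2}A\varphi_i$. Moreover,*

$$\operatorname{tr}G\ge c\rho_\ell,\qquad\mathbb E\|\chi V_g\|_{H^s}^2\le C,\qquad\mathbb E\|\psi(g)\|_2^4\le C\rho_\ell^2.$$

**Proof.** The field $Z_g$ is stationary and Gaussian, with covariance function $r(x)=\ell^{-1}\sum_{k\in\Lambda}\cos(2\pi k\cdot x)$ and variance $\tau$. Hence $\mathbb E\cos Z_g\equiv e^{-\tau/2}$, which gives the formula for $z_i$. As $A$ maps real functions to real functions,

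$$\operatorname{tr}G=e^{-\tau}\ell^{-1}\sum_{k\in\Lambda}\|Ae_k\|_2^2\ge c\rho_\ell.$$

The field $V_g$ is centered and stationary, with covariance function $e^{-\tau}\sinh r$. Its Fourier coefficients are therefore uncorrelated, and

$$W(k):=\mathbb E|\widehat{\chi V_g}(k)|^2=e^{-\tau}\sum_{m\text{ odd}}\frac1{m!}\big(|\hat\chi|^2*\hat r^{*m}\big)(k).$$

We have $0\le\hat r\le1/\ell$, $\sum\hat r\le1$ and $\sum(1+|k|)^{2s}\hat r(k)\le4^s$. The weight $(1+|k|)^{2s}$ is submultiplicative, so $\hat r^{*m}$ is at most $1/\ell$ and has weighted sum at most $4^{sm}$. It follows that

$$W\le C/\ell,\qquad\sum_k(1+|k|)^{2s}W(k)\le C.$$

This proves the Sobolev bound. By (6) and Lemma 5.1 it also gives $\mathbb E\|\psi\|_2^2\le C\rho_\ell$.

Finally, $g\mapsto\|\psi(g)\|_2$ has Lipschitz constant at most $C/\sqrt\ell$ by (6) and (8). Gaussian concentration yields $\mathbb E\|\psi\|_2^4\le C(\rho_\ell^2+\ell^{-2})\le C\rho_\ell^2$. □

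### 5.4. An information inequality

Suppose that, for each $\delta\le\delta_0$, we are given data $X$ with conditional density $h_g$ given $g$. We assume that $\{h_g>0\}$ does not depend on $g$, and that $\nabla_g\ln h_g$ is bounded and continuous in $g$ there. Let

$$\mathcal I:=\mathbb E\big[\nabla_g\ln h_g(X)\,\nabla_g\ln h_g(X)^{\top}\big].$$

The first part of the following proof is the van Trees argument [5].

**Proposition 5.4.** *Suppose that $\operatorname{tr}(\mathcal IG)\le C_1\operatorname{tr}G$ for all $\delta\le\delta_0$. Then there are $\delta,c>0$, depending on $C_1$ but not on $\ell$ or $\Lambda$, such that every estimator $\tilde f$ based on $X$ satisfies*

$$\mathbb E\,\mathbf 1_{\{p_g\in\mathcal N\}}\|\tilde f-f_{p_g}\|_{L_2(K)}^2\ge c\rho_\ell.$$

**Proof.** Put $S_i:=-g_i+\partial_i\ln h_g(X)$. For every bounded $L_2(K)$-valued statistic $\tilde\psi$, integration by parts in $g_i$ gives $\mathbb E(\tilde\psi-\psi)S_i=z_i$. Consequently

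$$\mathbb E\Big\langle\tilde\psi-\psi,\sum_iS_iz_i\Big\rangle=\operatorname{tr}G,\qquad\mathbb E\Big\|\sum_iS_iz_i\Big\|_2^2=\operatorname{tr}G+\operatorname{tr}(\mathcal IG).$$

By the Cauchy–Schwarz inequality and Lemma 5.3,

$$\mathbb E\|\tilde\psi-\psi\|_2^2\ge\frac{\operatorname{tr}G}{1+C_1}\ge c_1\rho_\ell, \tag{9}$$

where $c_1$ is independent of $\delta$.

We now construct $\tilde\psi$ from $\tilde f$. Write $b:=b_{q_j}$ and $b':=b+\delta b_{\chi V_g}$. On $K$ we have $(f_{p_g}-f_{q_j})b'=\delta\psi$ and $|b/b'-1|\le C\delta$. Therefore the statistic $\psi^\circ:=\delta^{-1}(\tilde f-f_{q_j})b$ satisfies

$$\|\psi^\circ-\psi\|_2\le C\delta^{-1}\|\tilde f-f_{p_g}\|_{L_2(K)}+C\delta\|\psi\|_2.$$

Let $\tilde\psi$ be the projection of $\psi^\circ$ onto the ball of radius $(\rho_\ell/\delta)^{1/2}$ about $0$. Let $\Omega_0$ be the event that $\psi$ lies in this ball and $\delta\|\chi V_g\|_{H^s}\le\eta/2$. On $\Omega_0$ we have $p_g\in\mathcal N$ and $\|\tilde\psi-\psi\|_2\le\|\psi^\circ-\psi\|_2$.

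Lemma 5.3 and Markov's inequality give $\mathbb P(\Omega_0^c)\le C\delta^2$, and so

$$\mathbb E\,\mathbf 1_{\Omega_0^c}\|\tilde\psi-\psi\|_2^2\le\frac{2\rho_\ell}\delta\,\mathbb P(\Omega_0^c)+2\big(\mathbb P(\Omega_0^c)\,\mathbb E\|\psi\|_2^4\big)^{1/2}\le C\delta\rho_\ell.$$

Together with (9), this shows

$$c_1\rho_\ell\le C\delta^{-2}\,\mathbb E\,\mathbf 1_{\{p_g\in\mathcal N\}}\|\tilde f-f_{p_g}\|_{L_2(K)}^2+C\delta\rho_\ell.$$

It remains to fix $\delta$ small enough. □

### 5.5. Proof of Theorem 3.1

Denote the supremum in the theorem by $\mathcal S_n$. Take $\ell=n$ and a set $\Lambda$ satisfying (7) with $c_0=\frac12$. Let $X=(x_0,\varepsilon_0,\dots,\varepsilon_n)$, where the errors have density $p_g$. These data determine $T$.

The derivative of $\ln p_g$ in a direction $t\in\mathbb R^{2|\Lambda|}$ is obtained by centering the function

$$\frac{\delta\chi\cos(Z_g)\,Z_t}{q_j+\delta\chi V_g}.$$

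By (8), its variance is at most $C|t|^2/n$. Hence $\mathcal I$ has operator norm at most $C$, and Proposition 5.4 applies.

We use it for $\tilde f:=f_T-(n+1)^{-1}\sum_i\varepsilon_i$. The sample mean estimates $\bar p$ with mean squared error at most $C/n$. In view of (5), we obtain

$$c\rho_n\le\mathcal S_n+C/n. \tag{10}$$

It now suffices to show that $\mathcal S_n\ge c/n$. Choose a small smooth $u$, supported in $Q_{B/4}$, with $\int u=0$ and $\int xu(x)\,dx\neq0$. Then $q$ and $q+u/\sqrt n$ belong to $\mathcal N$. The Kullback–Leibler divergence between the two laws of $X$ is at most $2\int u^2/q\le\frac12$, so their total variation distance is at most $\frac12$.

The set $K'\setminus K$ has positive Lebesgue measure. On it the two densities give the same $a_p$ and $b_p$. Hence the two best forecasters differ there by the constant $n^{-1/2}\int xu(x)\,dx$. By (5), Le Cam's two-point inequality [18, Chapter 2] gives $\mathcal S_n\ge c/n$. □

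## 6. Proofs of Theorems 2.1 and 2.2

### 6.1. A bound for the SVM

Let $P$ be the law of $(\tilde x_0,\tilde x_1)$, and let $P_n$ be the empirical law of the $n$ consecutive pairs. For a Lipschitz function $h$ on $Q_{1/4}\times Q_{1/4}$, put $h^\circ(x):=\mathbb Eh(x+\varepsilon_0,F(x)+\varepsilon_1)$. Then $\|h^\circ\|_{\rm Lip}\le C\|h\|_{\rm Lip}$, uniformly in $\nu$.

Pairs at lag $i\ge2$ involve disjoint errors, so the covariance of their $h$-values is that of $h^\circ$ and $h^\circ\circ F^i$. Thus (2) gives

$$\mathbb E|(P-P_n)h|^2\le\frac Cn\Big(\|h\|_\infty^2+\sum_{2\le i<n}\min\{\|h\|_\infty^2,\|h\|_{\rm Lip}^2\gamma_i\}\Big)\le C\|h\|_{\rm Lip}^2\Gamma_n. \tag{11}$$

**Lemma 6.1.** *Suppose that $\mu*\nu$ has a density, and let*

$$\omega_\nu(t):=\|a_\nu(\cdot+t)-a_\nu\|_1+\|b_\nu(\cdot+t)-b_\nu\|_1.$$

*If $U$ is a standard Gaussian vector in $\mathbb R^d$ and $0<\lambda\le1\le\sigma$, then*

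$$\mathbb E\,\mathcal E_\nu(f_{T,\lambda,\sigma})\le C\Big(\lambda\sigma^d+\mathbb E\,\omega_\nu(U/\sigma)+\frac{\sigma\sqrt{\Gamma_n}}\lambda\Big).$$

**Proof.** We approximate by Gaussian smoothing, as in [2]. Let $f^*:=(f_\nu+\bar\nu)\mathbf 1_{\{b_\nu>0\}}$ and $f^\sigma(y):=\mathbb Ef^*(y+U/\sigma)$. The Fourier description of $H_\sigma$ gives $\|f^\sigma\|^2\le C\sigma^d\|f^*\|_2^2\le C\sigma^d$. Moreover,

$$|f^*(y+t)-f^*(y)|\,b_\nu(y)\le C|b_\nu(y+t)-b_\nu(y)|+|(f^*b_\nu)(y+t)-(f^*b_\nu)(y)|.$$

Since $f^*$ is bounded and $f^*b_\nu=a_\nu+\bar\nu b_\nu$, we get $\mathcal E_\nu(f^\sigma)\le C\,\mathbb E\,\omega_\nu(U/\sigma)$.

Write $f:=f_{T,\lambda,\sigma}$. Comparing its objective value with that of $0$ gives $\|f\|^2\le C/\lambda$. Comparing with $f^\sigma$ gives

$$\mathbb E\,\mathcal E_\nu(f)\le\lambda\|f^\sigma\|^2+\mathcal E_\nu(f^\sigma)+\mathbb E\,(P-P_n)|y-f(x)|^2,$$

where $(x,y)$ denotes a pair.

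Let $\Phi$ be the canonical feature map of $H_\sigma$. The Gaussian kernel and its square are characteristic functions, so

$$\|(P-P_n)\,\Phi(x)\otimes\Phi(x)\|^2=\mathbb E_U\big|(P-P_n)\,e^{2i\sigma U\cdot x}\big|^2,$$

$$\|(P-P_n)\,y_j\Phi(x)\|^2=\mathbb E_U\big|(P-P_n)\,y_je^{\sqrt2\,i\sigma U\cdot x}\big|^2.$$

By (11), both expressions have expectation at most $C\sigma^2\Gamma_n$. Now expand $|y-f(x)|^2$, use $f_j(x)=\langle f_j,\Phi(x)\rangle$, and apply (11) to $|y|^2$. This bounds $\mathbb E(P-P_n)|y-f(x)|^2$ by $C\sigma\sqrt{\Gamma_n}/\lambda$. □

We also need the standard fact that Fourier decay survives multiplication by Lipschitz functions.

**Lemma 6.2.** *If $\hat\mu(k)\to0$ along $\mathbb Z^d$, then $\Psi(\xi)\to0$ along $\mathbb R^d$. If $\mu$ has power decay, then so does $\Psi$.*

**Proof.** Write $\xi=k+t$ with $k\in\mathbb Z^d$ and $t\in[0,1]^d$, and let $h$ be $1$ or a coordinate of $F$. The function $he_{-t}$ extends from $M$ to a periodic function of Lipschitz norm at most $C$. By Jackson's theorem, this extension is within $C/N$ of a trigonometric polynomial of degree at most $N$ in each variable. By Parseval's identity, the absolute values of its coefficients sum to at most $CN^{d/2}$. Hence

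$$|\widehat{h\mu}(\xi)|\le C/N+CN^{d/2}\max_{\|l-k\|_\infty\le N}|\hat\mu(l)|.$$

For the first assertion, let $|\xi|\to\infty$ and then $N\to\infty$. For the second, let $N$ be a small power of $|\xi|$. □

### 6.2. Proof of Theorem 2.1

Assume (i). For $|t|\le\frac14$, the Cauchy–Schwarz inequality and Parseval's identity on $Q_{1/2}$ give

$$\omega_p(t)\le C\|p\|_2\,\sup_k\sqrt{\Psi(k)}\,\min\{1,|k||t|\}.$$

By Lemma 6.2, the supremum tends to zero as $t\to0$. Under power decay it is $O(|t|^\kappa)$ for some $\kappa>0$. Also $\omega_p\le C$ everywhere, and $\|p\|_2\ge1$. Lemma 6.1 now yields (ii) and the assertion on polynomial rates. Clearly (ii) implies (iii).

Assume (iii), where we may take $r_n>0$. The continuous probability densities that vanish outside $Q_B$ form a complete metric space under the supremum norm. For fixed $n$, the map $p\mapsto\mathbb E\,\mathcal E_p(f_T)$ is continuous on this space. Indeed, the laws of $T$ and of a test pair are continuous in total variation, and the losses of all $Q_{1/4}$-valued forecasters are uniformly bounded.

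The space is therefore covered by the closed sets

$$\{p:\ \mathbb E\,\mathcal E_p(f_T)\le Nr_n\text{ for all }n\},\qquad N=1,2,\dots.$$

By Baire's theorem, one of them contains an open ball. This ball contains a smooth density $q$ that is positive on $Q_{B/2}$: shrink the support of its center slightly, mollify, and mix in a small multiple of a fixed such density. For small $\eta$, the ball then contains $\mathcal N_0(q,\eta)\cap C^\infty$.

Theorem 3.1 gives $\rho_{n,0}\le Cr_n$. So fewer than $n$ nonzero lattice points satisfy $|\hat\mu(k)|^2>Cr_n$. Thus $\hat\mu(k)\to0$, and (i) follows from Lemma 6.2. If $r_n=Cn^{-\kappa}$, the same count gives $\sum_k|\hat\mu(k)|^r<\infty$ for $r>2/\kappa$. □

### 6.3. Proof of Theorem 2.2

If $\mu$ has a density $h$, then

$$\sup_\nu\omega_\nu(t)\le\|(Fh)(\cdot+t)-Fh\|_1+\|h(\cdot+t)-h\|_1\to0\qquad(t\to0).$$

So (i) implies (ii) by Lemma 6.1, and (ii) implies (iii).

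Suppose that (i) fails, and take a compact Lebesgue-null set $E_0\subset M$ with $\mu(E_0)>0$. As $F$ is Lipschitz, $E:=\bigcup_{i\ge0}F^i(E_0)$ is Lebesgue-null. We have $F(E)\subset E$, and (2) implies ergodicity, so $\mu(E)=1$. By Fubini's theorem, $\mu(E+t)=0$ for almost every $t$.

Let $q$ be the uniform density on $Q_B$. Draw $t_1,\dots,t_N$ independently from $q$, and let $\nu$ be uniform on these points. Almost surely, the translates of $\mu$ by the $t_i$ are mutually singular. Hence $f_\nu(x+t_i)=F(x)$ for $\mu$-almost every $x$, and

$$\mathcal E_\nu(f_T)=\mathbb E_{x,I}\,|f_T(x+t_I)-\bar\nu-F(x)|^2,$$

where $x\sim\mu$ and $I$ is an independent uniform index.

With probability at least $1-(n+1)/N$, the index $I$ was not used in generating $T$. On this event $t_I$ has law $q$ and is independent of $(T,x)$. Also $\mathbb E|\bar\nu|\to0$ as $N\to\infty$. Averaging over $t_1,\dots,t_N$ and letting $N\to\infty$, we find

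$$\sup_\nu\mathbb E\,\mathcal E_\nu(f_T)\ge\mathbb E\,|f_q(x+\varepsilon)-F(x)|^2,\qquad\varepsilon\sim q.$$

The right-hand side does not depend on $n$. It is positive, because the conditional law of $x$ given $x+\varepsilon$ is absolutely continuous with respect to $\mu$ and the level sets of $F$ are $\mu$-null. So (iii) fails. □

## 7. Proofs of Theorems 3.2 and 3.5

### 7.1. Proof of Theorem 3.2

Only the upper bound remains, and we may assume that $n$ is large. We first recover the errors by expansivity, an idea taken from the denoising results of [10, 11].

Let $x'$ be the lexicographically smallest point of $M$ with $\tilde x_i-F^i(x')\in Q_B$ for $0\le i\le n$. Such points form a compact set containing $x_0$. By Assumption E, the residuals $\tilde\varepsilon_i:=\tilde x_i-F^i(x')$ satisfy

$$|\tilde\varepsilon_i-\varepsilon_i|\le C\vartheta^{n/4},\qquad n/4\le i\le3n/4.$$

Write $p=tq+v$, where $t\in[\frac23,2]$, $v$ is supported in $Q_{B/2}$ and $\|v\|_{H^s}\le1$. Fix a smooth function $h$ that vanishes on $Q_{B/2}$ and satisfies $\int hq=1$. Then

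$$\bar p=\mathbb E\varepsilon_0,\qquad t=\mathbb Eh(\varepsilon_0),\qquad\hat v(k)=\mathbb E\big[e_{-k}(\varepsilon_0)-\hat q(k)h(\varepsilon_0)\big].$$

Estimate $\bar p$, $t$ and $\hat v(k)$, $k\in\Lambda_n^0$, by the corresponding averages over the above residuals. Estimate the other $\hat v(k)$ by zero.

On $\Lambda_n$ we have $\Psi(k)|k|^{-2s}\ge c/n$. Since $s>0$ or $\Psi$ has power decay, this forces $|k|\le Cn^C$. The functions being averaged are thus uniformly bounded and have Lipschitz constants at most $Cn^C$. Each average therefore has mean squared error at most $C/n+Cn^{2C}\vartheta^{n/2}\le C/n$.

Insert these estimates into

$$a_p=ta_q+\sum_k\widehat{F\mu}(k)\hat v(k)e_k,\qquad b_p=tb_q+\sum_k\hat\mu(k)\hat v(k)e_k,$$

and call the results $\tilde a$ and $\tilde b$. Apply Lemma 5.1 with $W(k)$ equal to the mean squared error for $\hat v(k)$. This gives

$$\mathbb E\big(\|\tilde a-a_p\|_2^2+\|\tilde b-b_p\|_2^2\big)\le C\rho_n.$$

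On $K'$ put $\tilde f:=\tilde a/\max\{\tilde b,c\}$, with $c$ from (5). Then $|\tilde f-f_p|\le C(|\tilde a-a_p|+|\tilde b-b_p|)$ there. Off $K'$ put $\tilde f:=f_q$, which equals $f_p$. Adding the estimate of $\bar p$ produces a forecaster with expected excess risk at most $C\rho_n$. □

### 7.2. The rates in Examples 3.3 and 3.4

We use a standard estimate; compare [17]. Let $N\ge1$, and let $\mu'$ be a measure on $Q_{1/4}$ that gives mass at most $Cr^D$ to every ball of radius $r\ge1/N$. Then

$$\sum_{|k|\le N}|\widehat{h\mu'}(k)|^2\le CN^{d-D}\int|h|^2\,d\mu'. \tag{12}$$

To see this, insert the weights $e^{-\pi|k|^2/N^2}$ and use Poisson summation. The sum is then at most

$$CN^d\iint e^{-\pi N^2|x-x'|^2}|h(x)h(x')|\,d\mu'(x)\,d\mu'(x'),$$

and $2|h(x)h(x')|\le|h(x)|^2+|h(x')|^2$ gives (12).

In Example 3.3, integrating a product Fejér kernel of order $\lfloor N/\sqrt d\rfloor$ against $\mu\otimes\mu$ gives $\sum_{|k|\le N}|\hat\mu(k)|^2\ge cN^{d-D}$. Hence, for large $N$,

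$$\sum_{0<|k|\le N}\Psi(k)\asymp N^{d-D}. \tag{13}$$

Taking $\Lambda=\{0<|k|\le N\}$ with $N=cn^{1/(2s+d)}$ proves the lower bound in (4). Every $n$-admissible set satisfies $\sum_\Lambda\Psi\le CN^{d-D}+CnN^{-2s}$, and $N=n^{1/(2s+d-D)}$ proves the upper bound.

On the round circle, stationary phase gives $\Psi(k)\le C/(1+|k|)$. The last estimate then improves to $CN+CnN^{-2s-1}$, so that

$$\rho_n\asymp n^{-(2s+1)/(2s+2)}. \tag{14}$$

On the flattened curve, the second marginal of $\mu$ has an atom. Wiener's lemma gives $\sum_{j=1}^N|\hat\mu(0,j)|^2\ge cN$ for large $N$. So $\mu$ is not a Rajchman measure, and $N=cn^{1/(2s+1)}$ gives $\rho_n\ge cn^{-2s/(2s+1)}$, which matches (4). Theorem 3.2 now yields both assertions of Example 3.4.

### 7.3. Proof of Theorem 3.5

Here (2) holds with $\gamma_i=m^{-i}$, and $\mu$ has mean zero. Hence the average of the observations estimates $\bar p$ with mean squared error at most $C/n$.

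*Upper bound.* The Fourier coefficients of $b_p$ and of $(f_p+\bar p)b_p$ are $\mathbb Ee_{-k}(\tilde x_0)$ and $\mathbb E\tilde x_1e_{-k}(\tilde x_0)$. Estimate them by empirical averages for $|k|\le N$, where $N\le n$. By (11), each estimate has variance at most $C\ln n/n$. The omitted coefficients have total energy at most

$$C\sum_{|k|>N}\Psi(k)|\hat p(k)|^2\le CN^{-2s-1}.$$

On $K'$ form the quotient as in Section 7.1. Off $K'$ use $f_q$ plus the average of the observations. The expected excess risk is at most $C(N^2\ln n/n+N^{-2s-1})$, and we take $N=(n/\ln n)^{1/(2s+3)}$.

*Lower bound: the prior.* We may assume that $(1+\zeta)(2s+1)<2s+3$. By Theorem 3.1 it suffices to treat large $n$. Put

$$N:=n^{(1+\zeta)/(2s+3)},\qquad\Lambda:=\{k:c'N<|k|\le N\},\qquad\ell:=\Big\lceil\sum_{k\in\Lambda}|k|^{2s}\Big\rceil\asymp N^{2s+2}.$$

For a small constant $c'>0$, (13) and (14) show that (7) holds and that $\rho_\ell\asymp N/\ell\asymp N^{-2s-1}$. We use the random density $p_g$ of Section 5.3.

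Multiplication by $\chi$ is bounded on $H^{-1/2}$. So (6) and (8) give, for every vector $t$,

$$t^\top Gt\le\|AZ_t\|_2^2\le C\|Z_t\|_{H^{-1/2}}^2\le\frac{C|t|^2}{N\ell}.$$

Since $\operatorname{tr}G\ge cN/\ell$, Proposition 5.4 applies to any data that satisfy its regularity conditions and

$$\operatorname{tr}\mathcal I\le CN^2. \tag{15}$$

*Lower bound: the data.* The angle of $x_0$, measured in full turns, has i.i.d. uniform digits in base $m$, and $F$ shifts them. Let $w:=\lceil3\ln n/\ln m\rceil$. Replace $F^i(x_0)$ in (1) by the point $x_i'$ obtained by keeping the first $w$ digits of its angle. The law $\mu'$ of $x_i'$ is uniform on $m^w$ equally spaced points, so (12) applies with $D=1$.

The spatial gradient of $p_g$ has expected $L_1$-norm at most $CN$. The replacement therefore changes the joint law of $g$ and the observations by at most

$$CnNm^{-w}\le C/n \tag{16}$$

in total variation. Denote the modified observations by $y_0,\dots,y_n$.

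Since $R<B/2$, the function $r:=\frac16(\min_{Q_{B/2}}q)\mathbf 1_{Q_{B/2-R}}$ satisfies $2r(y)\le p_g(y-x)$ for all $x\in M$, $y$ and $g$. Let $\pi_0:=\int r\in(0,\frac12]$. We can generate the observations as follows. Each time $i$ is independently *erased* with probability $\pi_0$, in which case $y_i$ has density $r/\pi_0$. Otherwise $y_i$ has density $h_g(\cdot\mid x_i')$, where

$$h_g(y\mid x):=\frac{p_g(y-x)-r(y)}{1-\pi_0}\in\big[\tfrac12p_g(y-x),\,2p_g(y-x)\big].$$

Let $X$ consist of the $y_i$ and the erasure pattern. These data satisfy the regularity conditions of Section 5.4.

Divide the unerased times into clusters by cutting at every gap of length at least $w$. Different clusters depend on disjoint sets of digits, so they are independent given $g$ and the pattern. The score of $X$ is $\sum_iU_i$, summed over unerased times, where

$$U_i:=\mathbb E\big[\nabla_g\ln h_g(y_i\mid x_i')\bigm|X,g\big].$$

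The sums over the separate clusters are conditionally independent and centered. If $n_i$ denotes the size of the cluster containing $i$, it follows that

$$\operatorname{tr}\mathcal I\le\mathbb E\sum_in_i|U_i|^2. \tag{17}$$

A cluster cannot cross $w$ consecutive erasures. So, given that $i$ is unerased, the expectation of $n_i$ is at most $1+2w\pi_0^{-w}$.

*Lower bound: the information in one observation.* Fix $g$, the pattern and an unerased time $i$. By Jensen's inequality, $\mathbb E|U_i|^2$ can only increase if we also condition on all digits other than the $w$ digits of $x_i'$.

The conditional law of $x_i'$ is then proportional to $L(x)\,d\mu'(x)$. Here $L$ is the product of the factors $h_g(y_{i'}\mid x'_{i'})$ over the unerased times $i'$ with $|i'-i|<w$, viewed as a function of $x=x_i'$. In particular $L\le(6\|q\|_\infty)^{2w}$.

The coordinate of $\nabla_g\ln h_g(y\mid x)$ that belongs to a basis function $\varphi$ has the form

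$$\ell^{-1/2}\beta_1(x,y)\,\varphi(y-x)-\beta_2(x,y)\,\partial_\varphi\ln\!\int(q_j+\delta\chi V_g).$$

The functions $\beta_1,\beta_2$ do not depend on $\varphi$. They are bounded by $C$, because $\chi(y-x)$ and $p_g(y-x)$ are at most $Ch_g(y\mid x)$. The gradient of the last logarithm has squared norm at most $C/\ell$, by (8). Therefore (12) gives

$$\Big|\int\nabla_g\ln h_g(y_i\mid x)\,L\,d\mu'\Big|^2\le\frac{CN}\ell\int L^2\,d\mu'\le\frac{CN}\ell(6\|q\|_\infty)^{2w}\int L\,d\mu'.$$

The observations entering $L$ have joint density $\int L\,d\mu'$, supported in a set of volume at most one. Dividing by this density and integrating over these observations, we obtain

$$\mathbb E\big(|U_i|^2\bigm|g,\text{pattern}\big)\le C(6\|q\|_\infty)^{2w}N/\ell.$$

*Lower bound: conclusion.* By (17), we have $\operatorname{tr}\mathcal I\le CnC_*^wN/\ell$, where $C_*\geq1$ depends only on $q$, $R$ and $B$, and not on $m$. If $m$ is large enough, then $C_*^w\le C_*n^\zeta$. As $n^{1+\zeta}N/\ell\asymp N^2$, this proves (15).

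Apply Proposition 5.4 to the given forecaster minus the average of the observations. The loss is bounded, so (16) lets us return to the original observations at a cost of $C/n$. As in (10), we obtain

$$cN^{-2s-1}\le\mathcal M_{n,s}+C/n.$$

The last term is negligible by our restriction on $\zeta$, and $N^{-2s-1}\ge n^{-(2s+1)/(2s+3)-\zeta}$. □
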